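# Optimal and Near-Optimal Point Sampling for Generic Multidimensional Dictionary Ensembles

Claude

*Autonomous unpublished manuscript*

A multidimensional dictionary ensemble represents each patch of a light field by $\tau$ coefficients in one of $K$ separable orthonormal bases. In this paper we ask how few entries determine a patch when their positions can be designed, but the dictionary and the support are unknown. We consider noiseless samples and generic ensembles, meaning all ensembles outside a set of measure zero. It is shown that the answer does not depend on $K$. For two-dimensional patches with at least $2\tau$ entries it is exactly $2\tau$, and one explicit scan order attains this value for every $\tau$. The same holds in any dimension when the side lengths are pairwise coprime. For arbitrary shapes of a fixed dimension we construct patterns with $O(\tau)$ samples, and with $(1+o(1))2\tau$ samples as the shortest side grows. From dimension three onward, the exact value $2\tau$ can be unattainable. A $3\times3\times3$ patch with $\tau=4$ needs at least nine samples. A $6\times6\times6\times6$ patch with $\tau=18$ needs more than 36, because Euler's problem of the 36 officers has no solution. The results concern uniqueness, and make no claim about stability or decoding time.

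Additional Key Words and Phrases: compressed sensing, dictionary ensembles, Kronecker products, point sampling, Latin squares

$$
\begin{array}{|c|c|c|c|}\hline
\mathbf{0}&13&10&7\\\hline
\mathbf{4}&\mathbf{1}&14&11\\\hline
8&\mathbf{5}&\mathbf{2}&15\\\hline
12&9&6&\mathbf{3}\\\hline
\end{array}
$$

Fig. 1. The scan order for a $4\times4$ patch. For a generic ensemble, the first $2\tau$ positions determine every $\tau$-sparse patch. The positions for $\tau=3$ are in bold.

## 1 INTRODUCTION

Light fields are expensive to capture, and sparse models offer a way to measure only a part of them. In the framework of Miandji et al. [2019], a data set is divided into small $n$D arrays called *data points*. Each data point is sparse in one member of a Multidimensional Dictionary Ensemble (MDE), and each member is a Kronecker product of $n$ small orthonormal matrices. Extending the 2D method of [Miandji et al. 2015], the authors reconstruct a data point from some of its entries without knowing which dictionary represents it. Their uniqueness theorem uses random positions, assumes a bound on mutual coherence, and gives a sufficient number of samples that contains a logarithmic factor.

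The designer of a sensor can choose the positions. We therefore ask for the *smallest* set of entries that determines all $\tau$-sparse data points of an MDE. At least $2\tau$ entries are needed when the data point has that many [Donoho and Elad 2003]. For a finite union of $\tau$-dimensional subspaces, $2\tau$ generic linear measurements suffice, and $\tau+1$ suffice for almost every signal [Blumensath and Davies 2009; Lu and Do 2008]. Those arguments do not apply to point samples of separable dictionaries. An $m\times m$ data point has $m^2$ entries, but its dictionary has only $m(m-1)$ parameters, and many minors of the dictionary vanish identically.

Several sampling strategies for product structures have been studied. If each mode is sampled independently, the spark of the sensing matrix is limited by that of its worst factor [Jokar and Mehrmann 2009]. No entry can then be omitted once $2\tau$ reaches the longest side. Sampling the main diagonal gives a Khatri–Rao product, whose generic rank is known [Jiang et al. 2001], but the diagonal is only as long as the shortest side. Hyperbolic crosses with $O(\tau\log^{n-1}\tau)$ points determine sums of $\tau$ exponentials, even with arbitrary frequencies [Diederichs et al. 2021; Sauer 2018]. Random positions give stable recovery in bases with uniformly small entries, at the cost of logarithmic factors [Haviv and Regev 2016].

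Patterns with no oversampling are known for the one-dimensional Fourier basis [Alexeev et al. 2012; Osgood et al. 2012]. The index map of Good [1958] carries them to Fourier bases with coprime sides. Square arrays behave differently: the $m\times m$ Fourier basis has no nontrivial full spark pattern with at most $m$ samples [Tang 2017]. A related question for polynomial models appears in statistics under the name of maximal fan designs [Pistone et al. 2001]. To our knowledge, the minimum for generic separable orthonormal dictionaries has not been determined before, even for one dictionary and square data points.

Our contributions, for generic ensembles and noiseless samples, are as follows:

- An ensemble of any size is determined by the same sampling patterns as a single dictionary (Theorem 1).
- For every 2D shape, one explicit scan order attains the lower bound at every sparsity (Theorem 2). This is our main result.
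- For every fixed $n$, the oversampling factor is bounded, and it tends to one as the shortest side grows, uniformly in the sparsity (Theorems 3 and 4, Corollary 1).
- For $n\ge3$ some shapes require oversampling, and the factor cannot be bounded independently of $n$ (Theorem 5).

Complete proofs are given in the supplementary material that follows Section 6.

### Notations

Bold lower-case and upper-case letters denote vectors and matrices. The submatrix of $\mathbf A$ with rows in $\Lambda$ and columns in $I$ is $\mathbf A_{\Lambda,I}$, and a dot stands for all indices. The number of nonzero entries of $\mathbf s$ is $\|\mathbf s\|_0$. We write $[m]=\{0,\dots,m-1\}$ and identify this set with $\mathbb Z_m$ when convenient. The imaginary unit is $\mathrm i$.

## 2 DATA POINTS AND SAMPLING PATTERNS

A data point of *shape* $\mathbf m=(m_1,\dots,m_n)$ is a real vector indexed by the grid $\Omega=[m_1]\times\dots\times[m_n]$. It has $M=m_1\cdots m_n$ entries. A *dictionary* is a matrix

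$$
\mathbf D=\mathbf U^{(1)}\otimes\dots\otimes\mathbf U^{(n)},\qquad \mathbf D_{x,a}=\prod_{j=1}^n\mathbf U^{(j)}_{x_j,a_j}\quad(x,a\in\Omega),\tag{1}
$$

where each $\mathbf U^{(j)}\in\mathbb R^{m_j\times m_j}$ is orthonormal. Its columns are called atoms. An MDE is a list $\mathbf D^{(1)},\dots,\mathbf D^{(K)}$ of dictionaries, so aggregate ensembles are included. A data point is *$\tau$-sparse* if it equals $\mathbf D^{(\kappa)}\mathbf s$ for some $\kappa$ and some $\mathbf s$ with $\|\mathbf s\|_0\le\tau$.

Negating a column of a factor changes no span of atoms, so we may take all factors to have determinant one. The ensembles are then parametrized by a connected real analytic manifold. A polynomial in the entries that is not identically zero on this manifold vanishes only on a closed set of Haar measure zero. A property is *generic* if it holds outside such a zero set. We use two consequences throughout. Finitely many generic properties hold together generically. A lower bound on the rank of a matrix with polynomial entries holds generically as soon as it holds at one point.

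A *pattern* is a set $\Lambda\subseteq\Omega$. It is *injective on* a subspace if no nonzero vector of that subspace vanishes on $\Lambda$. For a real subspace, this property is unchanged by complexification.

**Definition 1.** *A pattern $\Lambda$ is $k$-universal if, for every $I\subseteq\Omega$ with $|I|\le k$, there is a dictionary $\mathbf D$ for which $\mathbf D_{\Lambda,I}$ has full column rank. The smallest size of a $k$-universal pattern is denoted $N(\mathbf m,k)$.*

The dictionary in this definition may depend on $I$, but a generic dictionary then works for all $I$ at once. Clearly $\min(k,M)\le N(\mathbf m,k)\le M$.

## 3 DESIGNED POINT SAMPLING

In this section we first reduce recovery under an ensemble to Definition 1. We then construct patterns for 2D shapes, for coprime shapes, and for arbitrary shapes.

### 3.1 Uniqueness Analysis

**Theorem 1.** *Let $K\ge1$ and $1\le\tau<M$. For a generic MDE with $K$ dictionaries, the following hold for every pattern $\Lambda$.*

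*(a) Distinct $\tau$-sparse data points always have distinct samples on $\Lambda$ if and only if $\Lambda$ is $2\tau$-universal.*

*(b) Call a pair $(\kappa,\mathbf s)$ identifiable if no other pair with at most $\tau$ nonzero coefficients gives the same samples. The pattern $\Lambda$ is $(\tau+1)$-universal if and only if, for every $\kappa$ and every support of size $\tau$, the pair $(\kappa,\mathbf s)$ is identifiable for almost every $\mathbf s$ on that support.*

Hence the minimum number of samples is $N(\mathbf m,2\tau)$ for all data points, and $N(\mathbf m,\tau+1)$ for almost all of them. In the second case the samples also reveal the dictionary and the coefficients.

The point to be proved is that atoms from two different dictionaries cause no new difficulty. As one dictionary approaches the other along a suitable curve, the span of the chosen atoms tends to a span of atoms of a single dictionary; see Section A.

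### 3.2 Two-Dimensional Data Points

Let $n=2$ and $g=\gcd(m_1,m_2)$. Put $\mathbf u=(m_1/g,\,m_2/g)$, and choose an integer vector $\mathbf v$ with $\mathbf u_2\mathbf v_1-\mathbf u_1\mathbf v_2=1$. These two vectors generate $\mathbb Z^2$, hence also $\Omega=\mathbb Z_{m_1}\times\mathbb Z_{m_2}$. Since $\mathbf u$ has order $g$ in $\Omega$, the rule

$$
x(gq+h)=q\mathbf v+h\mathbf u,\qquad 0\le h<g,\quad 0\le q<M/g,\tag{2}
$$

lists every grid point exactly once. For a square we may take $\mathbf v=(1,0)$, and the scan follows the wrapped diagonals one after another, as in Fig. 1.

**Theorem 2.** *For all $m_1,m_2$ and all $k\le m_1m_2$, the pattern $\Lambda_k=\{x(0),\dots,x(k-1)\}$ is $k$-universal. Consequently,*

$$
N((m_1,m_2),k)=k.
$$

Equivalently, for a generic 2D dictionary, every $k\times k$ minor on the first $k$ rows of the scan is nonzero. The patterns are nested, so the scan does not need to know $\tau$ in advance.

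The proof, in Section B, replaces an arbitrary support by a staircase of Fourier frequencies with the same row lengths. Two zero-sum theorems then permute the rows so that the frequencies are evenly distributed modulo $g$. At that point the sampling matrix splits into Vandermonde systems. The passage to a staircase is in the spirit of algebraic shifting [Kalai 2002], but here it must be carried out with real orthonormal factors.

### 3.3 Coprime Side Lengths

For a side length $m$, define the unitary matrix $\mathbf F_m$ and the *fractional shift* $\mathbf R_m(t)$ by

$$
(\mathbf F_m)_{x,a}=\frac{1}{\sqrt m}\,e^{2\pi\mathrm i\left(a-\frac{m-1}{2}\right)x/m},\qquad
\mathbf R_m(t)=\mathbf F_m\operatorname{diag}\!\Big(e^{\mathrm it\left(a-\frac{m-1}{2}\right)}\Big)_{a\in[m]}\mathbf F_m^{*}.\tag{3}
$$

Thus $\mathbf F_m$ is the Fourier matrix with its rows multiplied by unit scalars. Complex conjugation reverses the order of its columns and of the diagonal entries in (3). For real $t$, the matrix $\mathbf R_m(t)$ is therefore real and orthonormal, and its determinant is one. For $\mathbf t\in\mathbb R^n$, put $\mathbf R(\mathbf t)=\bigotimes_j\mathbf R_{m_j}(\mathbf t_j)$.

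**Theorem 3.** *Let $m_1,\dots,m_n$ be pairwise coprime, let $k\le M$, and put*

$$
\Delta_k=\{(l\bmod m_1,\dots,l\bmod m_n):0\le l<k\}.
$$

*For every subspace $E\subseteq\mathbb R^\Omega$ of dimension at most $k$, the pattern $\Delta_k$ is injective on $\mathbf R(\mathbf t)E$ for almost every $\mathbf t$. In particular, $N(\mathbf m,k)=k$.*

For spans of Fourier atoms this is the classical Vandermonde argument, and the shift extends it to all subspaces. For coprime shapes we can therefore start from *any* trained MDE. After almost any common fractional shift of its dictionaries, $\Delta_{2\tau}$ determines all $\tau$-sparse data points, provided $2\tau\le M$.

### 3.4 Arbitrary Side Lengths

A general grid contains a smaller grid with pairwise coprime sides. We sample the smaller grid as in Theorem 3 and give the remaining slices their own patterns. These patterns are small, because the remaining slices can be matched with the slices that contain the fewest coefficients.

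**Theorem 4.** *Let $p_1,\dots,p_n$ be pairwise coprime positive integers with $p_j\le m_j$. Then, for every $k$,*

$$
N(\mathbf m,k)\le k\prod_{j=1}^n\Big(1+\sum_{l=p_j+1}^{m_j}\frac1l\Big)\le k\prod_{j=1}^n\Big(1+\ln\frac{m_j}{p_j}\Big).\tag{4}
$$

The pattern is built by an explicit recursion in Section C. The slice counting resembles the argument for hyperbolic crosses in [Diederichs et al. 2021]. Stopping the recursion at a nearby coprime shape is what removes the logarithms.

**Corollary 1.** *The following bounds hold for every $k$.*

*(a) Every shape of dimension $n$ satisfies $N(\mathbf m,k)\le(1+n\ln2)^nk$.*

*(b) For every $n$ and $\epsilon>0$ there is an $m_0$ such that $N(\mathbf m,k)\le(1+\epsilon)k$ whenever all sides are at least $m_0$.*

*(c) If all sides equal $m>n!$, then*

$$
N(\mathbf m,k)\le k\Big(1+\ln\frac{m}{m-n!}\Big)^n=k\,\big(1+O_n(1/m)\big).
$$

## 4 PARAMETER ANALYSIS

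In this section we show that the restrictions on the dimension and on the side lengths cannot simply be removed. The starting point is a necessary condition. If $\Lambda$ is $k$-universal, its projection onto any set $J$ of modes satisfies

$$
|\operatorname{proj}_J\Lambda|\ge\min\Big(k,\prod_{j\in J}m_j\Big).\tag{5}
$$

**Theorem 5.**

*(a) $N((3,3,3),8)\ge9$. More generally, $N((3,3,3,L),8L)\ge9L$ for every $L\ge1$.*

*(b) Let $n\ge3$ and let all sides equal $m\ge2$. If $N(\mathbf m,m^2)=m^2$, then there are $n-2$ mutually orthogonal Latin squares of order $m$. In particular, $N((6,6,6,6),36)\ge37$.*

*(c) If all sides equal $m\ge2$ and $2\le t\le n$, then $N(\mathbf m,m^t)\ge m^{t-2}\log_2(n-t+2)$.*

Part (a) shows that Theorem 2 does not extend to all 3D shapes. It also shows that in Corollary 1(b), large sides cannot be replaced by large sparsity. Part (c) shows that the constant in Corollary 1(a) must depend on $n$.

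Parts (b) and (c) combine (5) with standard facts about orthogonal and covering arrays [Colbourn and Dinitz 2007]. Part (a) has a different cause. There are eight-point patterns that satisfy (5), but an algebraic identity makes each of them singular.

**Remark 1.** By (5), a pattern that samples the modes independently needs at least $\prod_j\min(k,m_j)$ points. Also, for an $m\times m$ grid and $k=m$, a universal pattern must meet every row. Uniformly random positions need order $m\log m$ draws to do so, by the coupon collector estimate, whereas the scan (2) uses $m$.

## 5 RESULTS

Table 1 evaluates the theorems for four shapes. The first two shapes and their sparsities are taken from the experiments in [Miandji et al. 2019]. The second row uses (4) with $(p_j)=(5,1,7,8,3)$, and the fourth uses $(p_j)=(32,31,29)$. The third row is a coprime shape of about the same size as the second.

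Table 1. Proved sample counts for generic ensembles of any size. A range gives a lower and an upper bound. The last column is the lower bound of Remark 1 with $k=2\tau$.

| shape | $M$ | $\tau$ | all data points | almost all | independent modes |
|---|---|---|---|---|---|
| $32\times16$ | 512 | 8 | 16 | 9 | $\ge256$ |
| $5\times5\times8\times8\times3$ | 4800 | 300 | 600–1541 | 301–773 | 4800 |
| $4\times5\times7\times11\times3$ | 4620 | 300 | 600 | 301 | 4620 |
| $32\times32\times32$ | 32768 | 300 | 600–678 | 301–340 | 32768 |

## 6 CONCLUSIONS AND FUTURE WORK

We determined the minimum number of point samples for generic ensembles on all 2D shapes and all pairwise coprime shapes. For every fixed dimension, we determined it asymptotically as the shortest side grows. In these cases point samples match unrestricted linear measurements, exactly or to leading order.

The exact value of $N(\mathbf m,k)$ remains open for other shapes, including large 3D cubes. Genericity cannot be omitted, since the identity dictionary requires every entry. An exceptional ensemble can be made generic by an arbitrarily small perturbation, but the resulting systems may be badly conditioned. Patterns that also allow stable and fast recovery are a natural subject for further study.

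## SUPPLEMENTARY MATERIAL

### A Proof of Theorem 1

**Lemma 1.** *Let $\Lambda$ be $k$-universal, and let $I,J\subseteq\Omega$ be nonempty with $|I|+|J|\le k$. For a generic pair of dictionaries $(\mathbf D,\mathbf D')$, the pattern $\Lambda$ is injective on the column space of $[\mathbf D_{.,I},\mathbf D'_{.,J}]$.*

*Proof.* Let $r\le k$ be the largest rank of $[\mathbf I_{.,I},\mathbf Q_{.,J}]$ over all dictionaries $\mathbf Q$. Since $\mathbf D^T\mathbf D'$ is a dictionary, the column space in the statement always has dimension at most $r$. It is therefore enough to find one pair for which $[\mathbf D_{\Lambda,I},\mathbf D'_{\Lambda,J}]$ has rank $r$.

Let $\mathbf S_j$ be real skew-symmetric matrices of size $m_j$, and let $\theta$ list their entries above the diagonal. Put

$$
\mathbf Q(\theta)=\bigotimes_j(\mathbf I-\mathbf S_j)^{-1}(\mathbf I+\mathbf S_j),\qquad \delta(\theta)=\prod_j\det(\mathbf I-\mathbf S_j)>0.
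$$

These Cayley transforms cover a neighborhood of the identity in each factor. Hence some $r$ columns of $[\mathbf I_{.,I},\mathbf Q(\theta)_{.,J}]$ are independent for some $\theta$. Fix their indices, and let $\mathbf w(\theta)$ be their exterior product multiplied by $\delta(\theta)^r$. This is a nonzero polynomial with values in $\bigwedge^r\mathbb R^\Omega$:

$$
\mathbf w(\theta)=\sum_\alpha\theta^\alpha\,\mathbf w_\alpha .
$$

Choose positive integers $c_i$ so that the numbers $\langle c,\alpha\rangle$ are distinct for the finitely many $\alpha$ with $\mathbf w_\alpha\ne0$. Let $\beta$ give the smallest of them. Substituting $\theta_i=t^{c_i}$ yields

$$
\mathbf w_\beta=\lim_{t\to0}t^{-\langle c,\beta\rangle}\,\mathbf w(\theta).
$$

Decomposable $r$-vectors form a closed set. Thus $\mathbf w_\beta$ is decomposable and represents an $r$-dimensional subspace $E_0$.

Now let $\boldsymbol\Sigma=\bigotimes_j\boldsymbol\Sigma_j$, where each $\boldsymbol\Sigma_j$ is diagonal with entries $\pm1$. Replacing $\mathbf S_j$ by $\boldsymbol\Sigma_j\mathbf S_j\boldsymbol\Sigma_j$ changes the signs of some coordinates of $\theta$; call the result $\theta'$. We have $\boldsymbol\Sigma\mathbf Q(\theta)=\mathbf Q(\theta')\boldsymbol\Sigma$ and $\delta(\theta')=\delta(\theta)$. Since $\boldsymbol\Sigma$ multiplies each coordinate vector $\mathbf e_a$ by a sign,

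$$
\big(\textstyle\bigwedge^r\boldsymbol\Sigma\big)\,\mathbf w(\theta)=\pm\mathbf w(\theta'),
$$

with a sign independent of $\theta$. Comparing coefficients gives $(\bigwedge^r\boldsymbol\Sigma)\mathbf w_\beta=\pm\mathbf w_\beta$, so $\boldsymbol\Sigma E_0=E_0$.

In each mode, a coordinate projector is the average of two sign matrices. Every projector $\mathbf e_a\mathbf e_a^T$ with $a\in\Omega$ is therefore a linear combination of the matrices $\boldsymbol\Sigma$, and so maps $E_0$ into itself. It follows that $E_0=\operatorname{span}\{\mathbf e_a:a\in A\}$ for a set $A$ of size $r$.

By universality, there is a dictionary $\mathbf D$ for which $\mathbf D_{\Lambda,A}$ has rank $r$. The linear map $\bigwedge^r\mathbf D_{\Lambda,.}$ does not annihilate $\mathbf w_\beta$. Hence it does not annihilate $\mathbf w(\theta)$ for some $\theta$. The pair $(\mathbf D,\mathbf D\mathbf Q(\theta))$ has the required rank. ∎

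*Proof of Theorem 1.* There are finitely many patterns, supports and pairs of indices. We may therefore assume that all the generic conclusions of Definition 1 and Lemma 1 hold together. We may also assume that $(\mathbf D^{(\kappa')})^T\mathbf D^{(\kappa)}$ has no zero entry when $\kappa\ne\kappa'$, since each entry is nonzero for suitable signed permutation factors.

(a) Let $\Lambda$ be $2\tau$-universal. The difference of two $\tau$-sparse data points lies in the span of at most $2\tau$ atoms, taken from one or two dictionaries. The pattern is injective on this span by Definition 1 or Lemma 1.

Conversely, if $\Lambda$ is not $2\tau$-universal, the kernel of $\mathbf D^{(1)}_{\Lambda,.}$ contains a nonzero vector with at most $2\tau$ nonzero entries. This vector is the difference of two vectors with at most $\tau$ nonzero entries each.

(b) Let $\Lambda$ be $(\tau+1)$-universal, and fix $\kappa$ and $I$ with $|I|=\tau$. Consider any $(\kappa',J)\ne(\kappa,I)$ with $|J|=\tau$, and let $B$ be the column space of $\mathbf D^{(\kappa')}_{.,J}$. Some column $\mathbf d$ of $\mathbf D^{(\kappa)}_{.,I}$ lies outside $B$. If $\kappa'=\kappa$, take an index in $I\setminus J$. Otherwise any column will do, because it has $M>\tau$ nonzero coefficients in $\mathbf D^{(\kappa')}$.

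The pattern is injective on $B+\mathbb R\mathbf d$, so no vector of $B$ has the same samples as $\mathbf d$. The coefficient vectors on $I$ whose samples are matched in $B$ thus form a proper subspace. Outside these finitely many subspaces, every solution with at most $\tau$ nonzero coefficients has index $\kappa$ and support in $I$. Injectivity on that span makes the solution unique.

Conversely, suppose that $\mathbf z\ne0$ lies in the kernel of $\mathbf D^{(1)}_{\Lambda,.}$ and is supported in a set $A$ of size $\tau+1$. Choose $a$ with $\mathbf z_a\ne0$, and choose $b\in A\setminus\{a\}$. For every $\mathbf s$ supported in $A\setminus\{b\}$ with $\mathbf s_a\ne0$, the vector $\mathbf s-(\mathbf s_a/\mathbf z_a)\mathbf z$ is a second solution with at most $\tau$ nonzero entries. ∎

### B Proof of Theorem 2

Write $k=gd+r$ with $0\le r<g$. For $(a,b)\in\Omega$, let

$$
\chi_{a,b}(x)=e^{2\pi\mathrm i(ax_1/m_1+bx_2/m_2)},
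$$

and call $a+b\bmod g$ the *color* of $(a,b)$. A set $A\subseteq\Omega$ of size $k$ is *balanced* if each of the $g$ colors occurs in it $d$ or $d+1$ times. Exactly $r$ colors then occur $d+1$ times.

**Lemma 2.** *If $A$ is balanced, then $\Lambda_k$ is injective on $\operatorname{span}\{\chi_{a,b}:(a,b)\in A\}$.*

*Proof.* Suppose that $f=\sum_{A}\gamma_{a,b}\chi_{a,b}$ vanishes on $\Lambda_k$. Put $\zeta=e^{2\pi\mathrm i/g}$ and $z_{a,b}=\chi_{a,b}(\mathbf v)$, and let $A_c$ be the part of $A$ with color $c$. Since $\chi_{a,b}(\mathbf u)=\zeta^{a+b}$,

$$
f(q\mathbf v+h\mathbf u)=\sum_{c\in\mathbb Z_g}\zeta^{ch}f_c(q),\qquad f_c(q)=\sum_{(a,b)\in A_c}\gamma_{a,b}\,z_{a,b}^{\,q}.
$$

Within one color the numbers $z_{a,b}$ are distinct, because a character is determined by its values on the generators $\mathbf u$ and $\mathbf v$.

For each $q<d$, all $g$ values of $h$ are sampled, so $f_c(q)=0$ for every $c$. If $|A_c|=d$, this is a square Vandermonde system, and all coefficients in $A_c$ vanish.

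There remain $r$ colors. The samples with $q=d$ and $h<r$ form an $r\times r$ Vandermonde system for their values $f_c(d)$, with distinct nodes $\zeta^c$. Hence $f_c(d)=0$ for these colors as well. Each of them now has $d+1$ coefficients and $d+1$ Vandermonde equations, so its coefficients vanish. ∎

We use the following two published theorems.

- [Erdős et al. 1961] Among any $2g-1$ integers there are $g$ whose sum is divisible by $g$.
- [Hall 1952] If $b_1,\dots,b_g\in\mathbb Z_g$ have sum zero, there is an ordering $c_1,\dots,c_g$ of $\mathbb Z_g$ such that $c_1+b_1,\dots,c_g+b_g$ is also an ordering of $\mathbb Z_g$.

**Lemma 3.** *Let $\lambda_a\in\{0,\dots,m_2\}$, for $a\in[m_1]$, have sum $k$. There is a permutation $\sigma$ of $[m_1]$ such that the set*

$$
A=\{(\sigma(a),b):a\in[m_1],\ 0\le b<\lambda_a\}
$$

*is balanced.*

*Proof.* Apply the first theorem repeatedly while at least $2g$ indices remain. This divides $[m_1]$ into groups of size $g$. In every group but the last, the sum of the $\lambda_a$ is $0$ modulo $g$. In the last group it is $r$.

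In each group but the last, Hall's theorem assigns residues $c_a$ so that both the $c_a$ and the $c_a+\lambda_a$ list $\mathbb Z_g$. In the last group, apply the theorem after subtracting $r$ from one entry. The $c_a$ again list $\mathbb Z_g$. The $c_a+\lambda_a$ list $\mathbb Z_g$ with one element $e$ replaced by $e+r$.

Each residue occurs $m_1/g$ times among the $c_a$, so there is a permutation with $\sigma(a)\equiv c_a\pmod g$. Let $\nu(c)$ be the number of elements of $A$ with color $c$. Row $a$ contributes the consecutive colors $c_a,\dots,c_a+\lambda_a-1$. Therefore, with equalities taken in $\mathbb Z_g$ inside the counts,

$$
\nu(c)-\nu(c-1)=\#\{a:c_a=c\}-\#\{a:c_a+\lambda_a=c\}=\mathbb 1_{c=e}-\mathbb 1_{c=e+r}.
$$

Thus $\nu$ is a constant plus the indicator of the $r$ residues $e,\dots,e+r-1$. Its sum is $gd+r$, so the constant is $d$. ∎

*Proof of Theorem 2.* It suffices to consider a support $I$ of size exactly $k$. Put $I_a=\{b:(a,b)\in I\}$ and $\lambda_a=|I_a|$. Let $\mathbf f_b$ be the columns of $\mathbf F_{m_2}$, and let $W_\lambda=\operatorname{span}\{\mathbf f_b:b<\lambda\}$. For an invertible complex matrix $\mathbf U$ of size $m_1$, define

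$$
E(\mathbf U)=\bigoplus_{a}\mathbf U_{.,a}\otimes W_{\lambda_a}.
$$

*The first factor.* Take $\sigma$ from Lemma 3 and set $\mathbf U_{.,a}=(\mathbf F_{m_1})_{.,\sigma(a)}$. Then $E(\mathbf U)$ is the space of Lemma 2 multiplied by a nowhere vanishing function, so $\Lambda_k$ is injective on it.

The determinant of the $k$ vectors $\mathbf U_{.,a}\otimes\mathbf f_b$, with $b<\lambda_a$, restricted to $\Lambda_k$, is thus a nonzero polynomial in the entries of $\mathbf U$. Its product with $\det\mathbf U$ is nonzero at some real matrix. Apply Gram–Schmidt to the columns of that matrix in order of nonincreasing $\lambda_a$. Since the spaces $W_\lambda$ are nested, this leaves $E(\mathbf U)$ unchanged. We obtain a real orthonormal $\mathbf U$ such that $\Lambda_k$ is injective on $E(\mathbf U)$.

*The second factor.* Choose a real orthonormal $\mathbf V$ such that $(\mathbf F_{m_2}^*\mathbf V)_{[\lambda_a],I_a}$ is invertible for every $a$ with $\lambda_a>0$. For one $a$, a signed permutation matrix achieves this, because the first $\lambda_a$ rows of $\mathbf F_{m_2}^*$ are independent. A generic $\mathbf V$ therefore achieves it for all $a$.

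The complex column space of $\mathbf V_{.,I_a}$ then has a basis of the form

$$
\mathbf f_b+\sum_{b'\ge\lambda_a}\gamma_{a,b,b'}\,\mathbf f_{b'},\qquad 0\le b<\lambda_a.
$$

Apply $\mathbf R_{m_2}(t)$ and rescale each vector. With $z=e^{\mathrm it}$, the column space of $(\mathbf R_{m_2}(t)\mathbf V)_{.,I_a}$ has the basis

$$
\mathbf y_{a,b}(z)=\mathbf f_b+\sum_{b'\ge\lambda_a}\gamma_{a,b,b'}\,z^{\,b'-b}\,\mathbf f_{b'},\qquad 0\le b<\lambda_a.
$$

All exponents $b'-b$ are positive. The determinant of the vectors $\mathbf U_{.,a}\otimes\mathbf y_{a,b}(z)$ restricted to $\Lambda_k$ is therefore a polynomial in $z$. It is nonzero at $z=0$, where these vectors form a basis of $E(\mathbf U)$. Hence it is nonzero at some point $z=e^{\mathrm it}$ of the unit circle. For this real $t$, the dictionary $\mathbf D=\mathbf U\otimes\mathbf R_{m_2}(t)\mathbf V$ has an invertible submatrix $\mathbf D_{\Lambda_k,I}$. ∎

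### C Proofs of Theorems 3 and 4 and Corollary 1

*Proof of Theorem 3.* Let $r=\dim E\ge1$ and $\mathbf F=\bigotimes_j\mathbf F_{m_j}$. Write a basis of $E$ as the columns of $\mathbf F\mathbf B$. By the Cauchy–Binet formula, the minor of $\mathbf R(\mathbf t)\mathbf F\mathbf B$ on the rows $\Delta_r\subseteq\Delta_k$ is a unit scalar times

$$
\sum_{A\subseteq\Omega,\ |A|=r}\det\mathbf F_{\Delta_r,A}\;\det\mathbf B_{A,.}\;\exp\Big(\mathrm i\Big\langle\mathbf t,\sum_{a\in A}a\Big\rangle\Big).\tag{6}
$$

Up to nonzero row factors, $\mathbf F_{\Delta_r,A}$ is a Vandermonde matrix with nodes $\exp(2\pi\mathrm i\sum_ja_j/m_j)$. These are distinct by the Chinese remainder theorem, so its determinant is never zero.

Choose $\mathbf c\in\mathbb R^n$ such that the weights $\langle\mathbf c,a\rangle$ are distinct on $\Omega$. Among the sets $A$ with $\det\mathbf B_{A,.}\ne0$, exactly one has minimum total weight, by the greedy algorithm for bases. No other nonzero term of (6) has the same frequency $\sum_{a\in A}a$. Hence (6) is a nonzero trigonometric polynomial, and it vanishes only on a set of measure zero.

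For the last claim, take $E=\operatorname{span}\{\mathbf e_a:a\in I\}$ and note that $\mathbf R(\mathbf t)$ is a dictionary. ∎

*Proof of Theorem 4.* Write $\mathbf m=(m_1,\mathbf m')$ with $m_1\ge2$. We claim that

$$
N((m_1,\mathbf m'),k)\le N((m_1-1,\mathbf m'),k)+N\big((1,\mathbf m'),\lfloor k/m_1\rfloor\big).\tag{7}
$$

Place a $k$-universal pattern on the first $m_1-1$ slices and a $\lfloor k/m_1\rfloor$-universal pattern on the last slice. Let $|I|\le k$. Some slice contains at most $\lfloor k/m_1\rfloor$ elements of $I$. Since the columns of the first factor may be permuted, we may assume that it is the last slice.

Take $\mathbf U^{(1)}=\mathbf U'\oplus1$ and $\mathbf D'=\bigotimes_{j\ge2}\mathbf U^{(j)}$. The dictionary is block diagonal, with blocks $\mathbf U'\otimes\mathbf D'$ and $\mathbf D'$. For generic $\mathbf U'$ and $\mathbf D'$, each sampled block has full column rank on its part of $I$. This proves (7), and the same inequality holds in every mode.

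We prove the first inequality in (4) by induction on $\sum_jm_j$, for all $k$ and all admissible $(p_j)$. If $m_j=p_j$ for every $j$, then $N(\mathbf m,k)=\min(k,M)\le k$ by Theorem 3.

Otherwise, say $m_1>p_1$, and let $P$ be the product of the factors with $j\ge2$ in the first bound of (4). Apply the induction hypothesis to both terms of (7), replacing $p_1$ by $1$ in the second. This gives

$$
N(\mathbf m,k)\le kP\Big(1+\sum_{l=p_1+1}^{m_1-1}\frac1l\Big)+\frac{k}{m_1}P,
$$

as required. The second inequality in (4) follows by comparing each sum with an integral. ∎

*Proof of Corollary 1.* (a) Choose the $p_j$ in turn. If $m_j<2^n$, take $p_j=1$. Otherwise, by Bertrand's postulate, each of the $n$ intervals $(m_j/2^i,\,m_j/2^{i-1}]$ with $1\le i\le n$ contains a prime. Take one that has not been used. In both cases $m_j/p_j\le2^n$, and (4) applies.

(b) Choose $\eta>0$ with $(1+\eta)^n\le1+\epsilon$. By the prime number theorem, $[m/(1+\eta),m]$ contains at least $n$ primes for all large $m$. Take distinct primes $p_j$ in these intervals and apply (4).

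(c) Put $L=(n-1)!$. Take the $n$ largest terms of the progression $1+L\mathbb Z$ that do not exceed $m$. They all exceed $m-n!$. A prime dividing two of them, $1+aL$ and $1+bL$, does not divide $L$, so it divides $a-b$. Since $0<|a-b|<n$, it then divides $L$, a contradiction. The terms are therefore pairwise coprime, and (4) applies. ∎

### D Proof of Theorem 5

We first prove (5). Choose a support $I$ of size $\min(k,\prod_{j\in J}m_j)$ whose elements have $a_j=0$ for all $j\notin J$. By (1), rows of $\mathbf D_{\Lambda,I}$ with the same projection onto $J$ are multiples of one vector. The rank of this matrix is therefore at most $|\operatorname{proj}_J\Lambda|$.

(a) Suppose that $\Lambda\subseteq[3]^3$ is $8$-universal and has eight points. By (5), its projection onto each pair of modes is injective. It is thus a partial Latin square of order three with eight filled cells.

The two complete rows are permutations that differ in every column, so they differ by a 3-cycle. They extend to a cyclic Latin square, and the two filled cells of the last row are forced to agree with it. Relabeling the indices within a mode preserves universality. We may therefore assume that

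$$
\Lambda\subseteq\{x:x_1+x_2+x_3\equiv0\pmod 3\}.
$$

Take $I=\{0,1\}^3$ and $\omega=e^{2\pi\mathrm i/3}$. For a generic dictionary, the three rows of each $\mathbf U^{(j)}_{.,\{0,1\}}$ are pairwise independent. Any three distinct points of the complex projective line can be mapped projectively to any other three. After an invertible complex change of its two columns, row $x$ of this matrix therefore equals $d_j(x)(1,\omega^x)$, with $d_j(x)\ne0$. The complex span of the eight atoms consequently contains

$$
x\longmapsto d_1(x_1)\,d_2(x_2)\,d_3(x_3)\,\big(\omega^{x_1+x_2+x_3}-1\big).
$$

This vector is nonzero and vanishes on $\Lambda$, which contradicts universality. Hence $N((3,3,3),8)\ge9$.

Now consider an $8L$-universal pattern for the shape $(3,3,3,L)$. For $T\subseteq[3]^3$ with $|T|\le8$, the atoms indexed by $T\times[L]$ span $E_T\otimes\mathbb R^L$, where $E_T$ is the span of the corresponding 3D atoms. This space contains a copy of $E_T$ supported on each of the $L$ layers. Every layer of the pattern must therefore be $8$-universal, and so has at least nine points.

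(b) By (5), an $m^2$-universal pattern with $m^2$ points projects bijectively onto every pair of modes. Regard the first two coordinates as a row and a column. The other coordinates then define $n-2$ mutually orthogonal Latin squares. No two Latin squares of order six are orthogonal [Tarry 1900].

(c) By (5), an $m^t$-universal pattern $\Lambda$ projects onto all of $[m]^t$ in any $t$ modes. Fix a least frequent value of the first $t-2$ coordinates, and let $\Lambda'$ be the set of points with that value. Then $|\Lambda'|\le|\Lambda|/m^{t-2}$.

On $\Lambda'$, any two of the remaining $n-t+2$ coordinates take every pair of values. The subsets $\{x\in\Lambda':x_j=0\}$ are therefore distinct for these $j$. Hence $2^{|\Lambda'|}\ge n-t+2$, which gives the bound. ∎
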